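\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hx}{{\hat{x}}}
\newcommand{\hX}{{\hat{X}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Tight Upper Bound on Mutual Information for Decoders of Bounded Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hled\'ik, Sokolowski and Tka\v{c}ik found the largest mutual information compatible with the confusion matrix of a maximum a posteriori decoder, and left other decoders as an open problem. For a finite signal alphabet, we determine the tight bound for every decoder whose weighted regret is at most a given number. This covers decoders with a bounded excess probability of error, maximum likelihood decoders, and decoders that maximize the posterior up to a factor. The bound is the value of a linear program. We solve it in closed form in the first and third cases, and in the second when the decoding probabilities are diagonally dominant. For all weights we give a water-filling bound within $\kappa=0.2751\ldots$ bits of the tight one, and show that $\kappa$ is its exact worst-case gap. The tight bound can be approximated by a fully polynomial scheme, although its precise evaluation is NP-hard. For Bayes decoders of a general loss, even approximation within a constant number of bits is NP-hard.
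\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} errors of a decoder have two possible causes. The channel output may carry little information about the signal, or the decoder may fail to use the information that is there. An upper bound on mutual information that is based on observed errors must therefore limit the second cause. Most known bounds, reviewed in Sec.~\ref{sec_earlier}, exclude it altogether by requiring maximum a posteriori (MAP) decoding.

In this article the decoder may be suboptimal. We are given its confusion matrix $p(x,\hx)$, the joint distribution of signals and decodes, and a limit on its regret, defined in Sec.~\ref{sec_motivation}. We find the smallest equivocation that these data allow. The bound of Hled\'ik, Sokolowski and Tka\v{c}ik \cite{HST} is the case of equal weights and zero regret. The results are stated in Sec.~\ref{sec_statement}. Sec.~\ref{sec_quick} has a short proof of an explicit inequality, Sec.~\ref{sec_min} constructs the extremal channels, and Sec.~\ref{sec_complexity} treats computation.

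\subsection{Equivocation and the errors of a decoder}\label{sec_earlier}

Let $X\leftrightarrow Y\leftrightarrow\hX$ be a Markov chain of a signal, a channel output and a decode. The signal and the decode lie in a set $\cX$ of $K<\infty$ elements. The output space is arbitrary, and the decoder may be randomized. Write
\[
\epsilon=\Pr(X\neq\hX),\qquad \epsilon_\hx=\Pr(X\neq\hx\mid\hX=\hx).
\]
We use $\log=\log_2$, $a^+=\max(a,0)$ and $\log^+a=\log\max(a,1)$. Let $\phi^\ast$ be the piecewise linear function on $[0,1)$ through the points $(1-1/l,\log l)$, $l=1,2,\dots$. It is convex and increasing.

For a MAP decoder, Kovalevsky \cite{Kov}, Tebbe and Dwyer \cite{TD}, and Feder and Merhav \cite{FM} proved that $H(X|Y)\geq\phi^\ast(\epsilon)$. There are versions for countable alphabets \cite{HV}, for Arimoto--R\'enyi entropy \cite{SV}, and in terms of several of the largest posterior probabilities \cite{Prasad}. The work closest to ours is \cite{HST}, which proves
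\begin{equation}
H(X|Y)\geq\sum_\hx p(\hx)\,\phi^\ast(\epsilon_\hx) \label{eq_hst}
\end{equation}
for MAP decoders and shows that equality is possible for every MAP confusion matrix. That paper ends by posing the problem of relaxing the MAP assumption.

For binary signals, Hu and Xing \cite{HX} considered non-Bayesian decoders, and Zhao et al.\ \cite{Zhao} related conditional entropy to the optimal balanced error rate and cost-sensitive risk. We know of no earlier tight bound in terms of a non-MAP confusion matrix of arbitrary size.

\subsection{Motivation: decoders used in practice}\label{sec_motivation}

When $Y$ is high-dimensional, $I(X;\hX)$ is a common lower estimate of $I(X;Y)$, and \eqref{eq_hst} supplies an upper estimate. But a decoder fitted to data is seldom exactly MAP, and a maximum likelihood (ML) decoder need not be MAP when the prior is nonuniform. In these situations \eqref{eq_hst} can be false. Some assumption is indispensable, since the output $Y=(X,\hX)$ produces any confusion matrix with zero equivocation.

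Fix positive weights $r(x,\hx)$. We define the \emph{regret} of the decoder as
\begin{equation}
\Delta_r=\E\left[M-\frac{p(\hX|Y)}{r(\hX,\hX)}\right],\quad M=\max_x\frac{p(x|Y)}{r(x,\hX)}, \label{eq_regret}
\end{equation}
where $p(\cdot|Y)$ is the posterior of the signal. Our assumption is $\Delta_r\leq\delta$ for a given $\delta\geq0$. Three choices of weights are of particular interest.
\begin{itemize}
\item If $r\equiv1$, then $\Delta_r$ is the excess of $\epsilon$ over the minimal probability of error. Zero regret means MAP decoding.
\item If $r(x,\hx)=p(x)$, then $\Delta_r/K$ is the loss of balanced accuracy relative to the best decoder. Zero regret means ML decoding. Other weights depending only on $x$ describe class-dependent costs or a wrong prior.
\item If $r(x,x)=1$ and $r(x,\hx)=\rho\geq1$ for $x\neq\hx$, zero regret means that the decode almost surely has at least $1/\rho$ of the largest posterior probability. This holds for the MAP rule of any model whose posterior odds are correct within a factor $\rho$.
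\end{itemize}

\section{Statement of the bounds}\label{sec_statement}

The data are $p(x,\hx)$, $r$ and $\delta$. A channel and decoder are \emph{consistent} if they have this confusion matrix and $\Delta_r\leq\delta$. Decodes with $p(\hx)=0$ are omitted throughout. Put
\begin{gather}
q(x,\hx)=\frac{p(x,\hx)}{r(x,\hx)},\qquad m_\hx=\max_x q(x,\hx),\nonumber\\
b=\delta+\sum_\hx q(\hx,\hx).
\end{gather}
Let $\eta(s)=s\log s$, with $\eta(0)=0$, and for $A\subseteq\cX$ let
\begin{equation}
F_\hx(A)=\eta\Big(\sum_{x\in A}r(x,\hx)\Big)-\sum_{x\in A}\eta\big(r(x,\hx)\big).
\end{equation}
For $\theta\in[0,1]^\cX$, let $\Gamma_\hx(\theta)$ be the minimum of $\E F_\hx(A)$ over random sets $A$ with $\Pr(x\in A)=\theta_x$ for all $x$.

\begin{theorem}[tight bound]\label{th_tight}
A consistent channel and decoder exist if and only if $\sum_\hx m_\hx\leq b$. Every consistent pair satisfies
\begin{equation}
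H(X|Y)\geq B,\qquad I(X;Y)\leq H(X)-B,
\end{equation}
where
\begin{equation}
B=\min_{\substack{t_\hx\geq m_\hx\\ \sum_\hx t_\hx\leq b}}\ \sum_\hx t_\hx\,\Gamma_\hx\!\left(\frac{q(\cdot,\hx)}{t_\hx}\right). \label{eq_B}
\end{equation}
Equality is attained by a consistent pair with a deterministic decoder and at most $K^2+1$ outputs.
\end{theorem}

From now on we assume $\sum_\hx m_\hx\leq b$. To evaluate $B$ we need two notions. Positive weights $r_1\geq\dots\geq r_n$ are \emph{separated} if, for each $k$, any two unequal subset sums of $r_1,\dots,r_{k-1}$ differ by at least $r_k$. The \emph{greedy set} with inclusion probabilities $\theta_1,\dots,\theta_n$ is the following random set. Start with the empty set. For $k=1,\dots,n$, add $k$ on an event of probability $\theta_k$ on which the current total weight is smallest. That is, take the current values of the set in increasing order of weight until probability $\theta_k$ is reached, splitting at most one of them. The result has at most $n+1$ values.

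\begin{theorem}[exact values]\label{th_exact}
(a) Let $r\equiv1$ and $\delta\geq0$. Put $\tilde\epsilon_\hx=1-\max_xp(x|\hx)$, and let $\nu\in[0,\max_\hx\tilde\epsilon_\hx]$ solve $\sum_\hx p(\hx)\min(\tilde\epsilon_\hx,\nu)=(\epsilon-\delta)^+$. Then
\begin{equation}
B=\sum_\hx p(\hx)\,\phi^\ast\big(\min(\tilde\epsilon_\hx,\nu)\big). \label{eq_excess}
\end{equation}

(b) Let $\delta=0$, $r(x,x)=1$, and $r(x,\hx)=\rho$ for $x\neq\hx$. Let $\psi_\rho$ interpolate the values $\eta(1+l\rho)-l\eta(\rho)$ linearly between the integers $l\geq0$. Then
\begin{equation}
B=\sum_\hx p(\hx)(1-\epsilon_\hx)\,\psi_\rho\!\left(\frac{\epsilon_\hx}{\rho(1-\epsilon_\hx)}\right). \label{eq_rho}
\end{equation}

(c) Let $\delta=0$, and put $h(s,s')=\eta(s+s')-\eta(s)-\eta(s')$. For all weights,
\begin{equation}
B\geq\sum_\hx\sum_{x\neq\hx}q(x,\hx)\,h\big(r(x,\hx),r(\hx,\hx)\big), \label{eq_pair}
\end{equation}
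with equality if and only if $\sum_{x\neq\hx}q(x,\hx)\leq q(\hx,\hx)$ for all $\hx$.

(d) Let $\delta=0$. Suppose that for each $\hx$ the weights $r(x,\hx)$ of the signals $x\neq\hx$ with $p(x,\hx)>0$ are separated after sorting. Let $A_\hx$ be the greedy set of these signals, with inclusion probabilities $q(x,\hx)/q(\hx,\hx)$. Then
\begin{equation}
B=\sum_\hx q(\hx,\hx)\,\E F_\hx(A_\hx\cup\{\hx\}).
\end{equation}
\end{theorem}

The next result holds for all weights and all $\delta$. The function
\begin{equation}
T_\hx(\tau)=\sum_x\frac{p(x,\hx)}{\max(r(x,\hx),\tau)},\qquad\tau\geq0,
\end{equation}
is continuous and nonincreasing, tends to zero, and has $T_\hx(0)\geq m_\hx$. Let $\tau^0_\hx$ be the smallest solution of $T_\hx(\tau)=m_\hx$. Let $\Lambda\geq0$ be the smallest number with $\sum_\hx\max(T_\hx(\Lambda),m_\hx)\leq b$. Put $\tau_\hx=\min(\tau^0_\hx,\Lambda)$ and
\begin{equation}
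W=\sum_{x,\hx}p(x,\hx)\log^+\frac{\tau_\hx}{r(x,\hx)}. \label{eq_W}
\end{equation}

\begin{theorem}[water-filling bound]\label{th_water}
Let $u=4.759\ldots$ be the positive root of $u=e\ln(1+u)$, and let $\kappa=\log(1+1/u)=0.2751\ldots$. Then
\begin{equation}
W\leq B\leq W+\kappa.
\end{equation}
There are data with $K=2$ and $\delta=0$ for which $B=W+\kappa$.
\end{theorem}

The last result shows how far explicit evaluation can go. Its inputs are rational numbers written in binary.

\begin{theorem}[complexity]\label{th_complexity}
(a) For $0<\gamma\leq1$, in time polynomial in the input length and $1/\gamma$, one can compute a number $L\leq B$ and a consistent pair with $H(X|Y)\leq(1+\gamma)L$.

(b) Unless $\mathrm{P}=\mathrm{NP}$, $B$ cannot be computed within $\pm\gamma$ in time polynomial in the input length and $\log(1/\gamma)$, even for ML decoders.

(c) Replace the regret condition by the requirement that the decoder minimize the posterior expectation of a given loss $\ell(x,d)$ over a finite set of decisions $d$, with ties broken arbitrarily. For every constant $C$, it is NP-hard to approximate within $\pm C$ bits the smallest $H(X|Y)$ compatible with $\ell$ and a given realizable distribution $p(x,d)$.
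\end{theorem}

\subsection{Comments on the bounds}

If $r\equiv1$ and $\delta=0$, then $\tilde\epsilon_\hx=\epsilon_\hx$ and $\nu=\max_\hx\epsilon_\hx$, so \eqref{eq_excess} becomes \eqref{eq_hst}. For $\delta>0$, the most informative channel attributes the excess error to the least reliable decodes first.

For ML decoders, $q(x,\hx)=p(\hx|x)$, and \eqref{eq_pair} gives
\begin{equation}
I(X;Y)\leq H(X)-\sum_{x\neq x'}\Pr(\hX=x'|X=x)\,h(p_x,p_{x'}), \label{eq_ml}
\end{equation}
where $p_x=\Pr(X=x)$. For a uniform prior the subtracted term is $2\epsilon$. The bound \eqref{eq_ml} is tight exactly when, for each decode $\hx$, the diagonal entry of $p(\hx|x)$ is at least the sum of the entries with $x\neq\hx$.

Sorted weights are separated if there are at most two of them, or if each is an integer multiple of the next. Thus Theorem~\ref{th_exact}(d) settles ML decoding for $K\leq3$, for tridiagonal confusion matrices with any prior, and for dyadic priors with any ML confusion matrix.

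\subsection{Example calculation}

We take the decoding probabilities from the example in \cite{HST}. Each signal $x<K$ is decoded as $x$ or as $K$ with probability $1/2$ each, and the signal $K$ is always decoded correctly.

First let $K=15$ with a uniform prior, so that $\epsilon=7/15$, and allow an excess error $\delta\leq\epsilon$. Then \eqref{eq_excess} gives $B=\frac{8}{15}\phi^\ast\big(\frac{7-15\delta}{8}\big)$. For $\delta>0$ the bound \eqref{eq_hst} does not apply, and Kovalevsky's bound gives $\phi^\ast(\epsilon-\delta)$. The values in bits are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\delta$ & $0$ & $1/15$ & $2/15$ & $3/15$\\ \hline
$B$ & 1.600 & 1.067 & 0.767 & 0.533\\
$\phi^\ast(\epsilon-\delta)$ & 0.933 & 0.800 & 0.667 & 0.533
\end{tabular}
\end{center}

Next let $K=5$, with prior $(\frac12,\frac14,\frac18,\frac1{16},\frac1{16})$ and an ML decoder. For $\hx=5$, the set $A_\hx\cup\{\hx\}$ is $\{1,5\}$ or $\{2,3,4,5\}$ with equal probability. Hence $B=(9\log9-10)/32\approx0.579$. Water-filling gives $\tau_5=17/32$ and $W\approx0.578$. The right side of \eqref{eq_hst} is about $1.64$ here, which exceeds even the upper bound $H(X|\hX)\approx1.05$.

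\section{Proof of the water-filling inequality}\label{sec_quick}

We begin with $H(X|Y)\geq W$, which needs no knowledge of the extremal channels. For a consistent pair, put $s_\hx=\E[M\one\{\hX=\hx\}]$. The Markov property gives
\begin{equation}
\E\big[p(x|Y)\one\{\hX=\hx\}\big]=p(x,\hx). \label{eq_markov}
\end{equation}
Consequently $\Delta_r=\E M-\sum_\hx q(\hx,\hx)$, and
\begin{equation}
s_\hx\geq m_\hx,\qquad\sum_\hx s_\hx=\E M\leq b. \label{eq_s}
\end{equation}
Also put
\begin{equation}
t^\ast_\hx=T_\hx(\tau_\hx)=\max(T_\hx(\Lambda),m_\hx). \label{eq_tstar}
\end{equation}
We have $\sum_\hx t^\ast_\hx\leq b$, and by continuity equality holds if $\Lambda>0$.

For $\tau\geq0$, $r>0$ and $0<z\leq1$,
\begin{equation}
\ln\frac1z+\frac{\tau z}{r}\geq\ln\max\Big(\frac\tau r,1\Big)+\frac{\tau}{\max(r,\tau)},
\end{equation}
because the left side is smallest at $z=r/\max(r,\tau)$. Substitute $z=p(X|Y)$, $r=r(X,\hX)$ and $\tau=\tau_\hX$, and take expectations. Given $Y$ and $\hX$, the mean of $z/r$ is $\sum_xp(x|Y)^2/r(x,\hX)\leq M$. Therefore
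\begin{equation}
\big(H(X|Y)-W\big)\ln2\geq\sum_\hx\tau_\hx(t^\ast_\hx-s_\hx).
\end{equation}
If $\tau_\hx<\Lambda$, then $t^\ast_\hx=m_\hx\leq s_\hx$. Replacing every $\tau_\hx$ by $\Lambda$ thus cannot increase the right side. By \eqref{eq_s}, it is at least $\Lambda(\sum_\hx t^\ast_\hx-b)=0$. This proves $H(X|Y)\geq W$.

\section{Proofs by minimization of equivocation}\label{sec_min}

We now prove Theorems~\ref{th_tight}--\ref{th_water}. Proposition 1 replaces channel outputs by subsets of $\cX$. Proposition 2 finds the best subsets for separated weights, and Proposition 3 finds good subsets for all weights.

\subsection*{Proposition 1: equivocation minimized by set-valued outputs}

The minimum of $H(X|Y)$ over consistent pairs equals the minimum of
\begin{equation}
\sum_{\hx,A}\lambda_{\hx,A}F_\hx(A) \label{eq_lp}
\end{equation}
over $\lambda_{\hx,A}\geq0$, $A\subseteq\cX$, subject to
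\begin{equation}
\sum_{A\ni x}\lambda_{\hx,A}=q(x,\hx)\ \ \forall x,\hx,\qquad\sum_{\hx,A}\lambda_{\hx,A}\leq b. \label{eq_lpc}
\end{equation}
Either problem is feasible if and only if the other is.

The splitting used below is a weighted form of \cite[Proposition 1]{HST}. Kairouz, Oh and Viswanath \cite{KOV} use a similar linear program over subsets for locally private channels.

\begin{IEEEproof}
On nonnegative vectors, $\Phi(v)=\eta(\sum_xv_x)-\sum_x\eta(v_x)$ is the positively homogeneous extension of entropy. It is concave, and hence superadditive. Note that $F_\hx(A)=\Phi(r(\cdot,\hx)\one_A)$.

Take a consistent pair. For $0\leq s<M$, let
\[
A_s=\{x:p(x|Y)>s\,r(x,\hX)\}.
\]
Then $p(x|Y)=\int_0^Mr(x,\hX)\one\{x\in A_s\}\,ds$, and superadditivity gives
\begin{equation}
\Phi\big(p(\cdot|Y)\big)\geq\int_0^MF_\hX(A_s)\,ds. \label{eq_layer}
\end{equation}
Define
\[
\lambda_{\hx,A}=\E\Big[\one\{\hX=\hx\}\int_0^M\one\{A_s=A\}\,ds\Big].
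\]
By \eqref{eq_markov} and \eqref{eq_s}, these numbers satisfy \eqref{eq_lpc}. The expectation of \eqref{eq_layer} shows that $H(X|Y)$ is at least \eqref{eq_lp}.

Conversely, let $\lambda$ satisfy \eqref{eq_lpc}. Use the outputs $y=(\hx,A)$ with $A\neq\emptyset$ and $\lambda_{\hx,A}>0$, decode $y$ as $\hx$, and set
\begin{equation}
p(x,y)=\lambda_{\hx,A}\,r(x,\hx)\one\{x\in A\}. \label{eq_channel}
\end{equation}
The equalities in \eqref{eq_lpc} show that this is a probability distribution with the required confusion matrix. At $y=(\hx,A)$ we have $p(y)M=\lambda_{\hx,A}$. So $\E M\leq b$, which means $\Delta_r\leq\delta$. Finally, $H(X|Y)=\sum_y\Phi(p(\cdot,y))$ equals \eqref{eq_lp}.
\end{IEEEproof}

To deduce Theorem~\ref{th_tight}, put $t_\hx=\sum_A\lambda_{\hx,A}$. The equalities in \eqref{eq_lpc} say that $\lambda_{\hx,\cdot}/t_\hx$ is the law of a random set with inclusion probabilities $q(x,\hx)/t_\hx$. Such a law exists exactly when $t_\hx\geq m_\hx$. This gives the feasibility criterion and \eqref{eq_B}. The program has a compact feasible set and at most $K^2+1$ constraints besides nonnegativity. It therefore has an optimal vertex with at most $K^2+1$ positive entries, and \eqref{eq_channel} turns this vertex into the required channel.

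\subsection*{Proposition 2: greedy sets are optimal for separated weights}

Let $r_1\geq\dots\geq r_n$ be separated. Among random sets $A$ with inclusion probabilities $\theta_1,\dots,\theta_n$, the greedy set minimizes $\E f(\sum_{i\in A}r_i)$ for every convex $f:[0,\infty)\to\mathbb{R}$.

The cases of two weights and of equal weights are known in the theory of extremal negative dependence, see \cite{CMMS}. The order of insertion is that of Graham's scheduling rule \cite{Graham}.

\begin{IEEEproof}
For any such $A$, let $S_k=\sum_{i\leq k}r_i\one\{i\in A\}$ and $\pi_k(s)=\E(S_k-s)^+$. A star marks the same quantities for the greedy set. Let $V_k$ be the set of subset sums of $r_1,\dots,r_k$. We prove by induction that $\pi_k\geq\pi_k^\ast$ on $\mathbb{R}$. The case $k=0$ is trivial.

Both functions are affine between consecutive points of $V_k$. They agree outside the convex hull of $V_k$, since $\E S_k=\E S_k^\ast$. So it suffices to consider $s\in V_k$. From $S_k\geq S_{k-1}$ and $S_k=S_{k-1}+r_k-r_k\one\{k\notin A\}$ we obtain
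\begin{align}
\pi_k(s)&\geq\pi_{k-1}(s),\label{eq_r1}\\
\pi_k(s)&\geq\pi_{k-1}(s-r_k)-r_k(1-\theta_k).\label{eq_r2}
\end{align}
As $s\in V_k$, one endpoint of the open interval $(s-r_k,s)$ lies in $V_{k-1}$. By separation, the interval itself contains no point of $V_{k-1}$.

The greedy rule adds $k$ where $S^\ast_{k-1}$ is smallest. Hence either $S^\ast_{k-1}\leq s-r_k$ wherever $k$ is added, or $S^\ast_{k-1}\geq s$ wherever it is not. The greedy set has equality in \eqref{eq_r1} in the first case, and in \eqref{eq_r2} in the second. In both cases the induction hypothesis gives $\pi_k^\ast(s)\leq\pi_k(s)$.

On the finite set $V_n$, a convex function is an affine function plus a nonnegative combination of functions $(\cdot-s)^+$. The claim follows.
\end{IEEEproof}

\subsection*{Exact values of the bound}

We prove Theorem~\ref{th_exact}. The expectation of $\sum_{x\in A}\eta(r(x,\hx))$ is fixed by the inclusion probabilities. So Proposition 2 applies to the minimization defining $\Gamma_\hx$. Moreover, for equal weights the size of the greedy set stays on two adjacent integers. Indeed, if the sizes are $l$ and $l+1$, a set of size $l+1$ grows only when all sets of size $l$ do.

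For (a), it follows that $\Gamma_\hx(\theta)=\bar\eta(\sum_x\theta_x)$, where $\bar\eta$ interpolates $\eta$ linearly between the nonnegative integers. The function $t\,\bar\eta(1/t)$ is affine on each interval $[\frac1{l+1},\frac1l]$, equals $\log l$ at $t=1/l$, and vanishes for $t\geq1$. It therefore equals $\varphi(1-t)$, where $\varphi(z)=\phi^\ast(z^+)$ is convex and nondecreasing. Substituting $z_\hx=1-t_\hx/p(\hx)$ in \eqref{eq_B}, we must minimize $\sum_\hx p(\hx)\varphi(z_\hx)$ subject to
\[
z_\hx\leq\tilde\epsilon_\hx,\qquad\sum_\hx p(\hx)z_\hx\geq\epsilon-\delta.
\]
Feasibility ensures that $\nu$ exists. If $\delta\geq\epsilon$, then $z=0$ is feasible and $B=0$, as claimed. Otherwise put $z^\ast_\hx=\min(\tilde\epsilon_\hx,\nu)$, and let $\sigma\geq0$ be a subgradient of $\varphi$ at $\nu$. Every feasible $z$ satisfies
\[
\varphi(z_\hx)-\varphi(z_\hx^\ast)\geq\sigma(z_\hx-z_\hx^\ast).
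\]
This is immediate if $z^\ast_\hx=\nu$. If not, then $z_\hx\leq z_\hx^\ast<\nu$, and the slopes of $\varphi$ below $\nu$ are at most $\sigma$. The average of the right side under $p(\hx)$ is nonnegative. Hence $z^\ast$ is optimal, which proves \eqref{eq_excess}.

In the remaining parts $\delta=0$, which forces $t_\hx=m_\hx=q(\hx,\hx)$. The random set for $\hx$ then always contains $\hx$. Write it as $A'\cup\{\hx\}$ with $\hx\notin A'$, and abbreviate $r_x=r(x,\hx)$. Then
\[
F_\hx(A'\cup\{\hx\})=f\Big(\sum_{x\in A'}r_x\Big)-\sum_{x\in A'}\eta(r_x),
\]
where $f(s)=\eta(r_\hx+s)-\eta(r_\hx)$ is strictly convex and $f(0)=0$. Proposition 2 now gives (d). In (b), this cost is $\psi_\rho(|A'|)$. The greedy size $|A'|$ lies on two adjacent integers and has mean $\epsilon_\hx/(\rho(1-\epsilon_\hx))$, which gives \eqref{eq_rho}.

For (c), $f$ is strictly superadditive on positive numbers. The cost is therefore at least $\sum_{x\in A'}h(r_x,r_\hx)$, with equality exactly when $|A'|\leq1$. Taking expectations gives \eqref{eq_pair}. A random set with $|A'|\leq1$ exists exactly when its inclusion probabilities sum to at most one, which is the stated condition. This is the mutually exclusive coupling of Dhaene and Denuit \cite{DD}.

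\subsection*{Proposition 3: water-filling loses at most $\kappa$}

Fix $\hx$ and write $r_x=r(x,\hx)$. If $\tau>0$ and $\theta\in[0,1]^\cX$ satisfy
\begin{equation}
\sum_x\theta_x\min(r_x/\tau,1)=1, \label{eq_plane}
\end{equation}
then
\begin{equation}
\Gamma_\hx(\theta)-\sum_x\theta_xr_x\log^+\frac{\tau}{r_x}\leq\kappa\sum_x\theta_xr_x. \label{eq_gap}
\end{equation}

\begin{IEEEproof}
We first prove a scalar inequality. Let $g(w)=(1+w)\ln(1+w)-w\ln w$, $G=\ln(1+u)=u/e$ and $\kappa_0=\ln(1+1/u)$. The tangents to the concave functions $g$ at $u$ and $\ln$ at $1/G$ give
\[
g(w)\leq G+\kappa_0w,\qquad\ln(1-\alpha)\leq G(1-\alpha)-1-\ln G.
\]
Since $G-1-\ln G=\ln(1+u)-\ln u=\kappa_0$, we obtain
\begin{equation}
\alpha g(w)+\ln(1-\alpha)\leq\kappa_0(1+\alpha w) \label{eq_scalar}
\end{equation}
for $w>0$ and $0<\alpha<1$. Equality holds at $w=u$, $\alpha=1-e/u$.

Both sides of \eqref{eq_gap} are homogeneous of degree one in $(r,\tau)$, so we may take $\tau=1$. Call the left side $D(\theta)$. Mixing the laws of random sets shows that $\Gamma_\hx$, and hence $D$, is convex. The right side is linear. It therefore suffices to check the vertices of the polytope cut from the unit cube by \eqref{eq_plane}. A vertex has at most one coordinate in $(0,1)$, because two such coordinates could be perturbed in both directions within the hyperplane. Let $A_0=\{x:\theta_x=1\}$ and $a=\sum_{x\in A_0}r_x$.

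Suppose there is no fractional coordinate. By \eqref{eq_plane}, either $A_0$ is a single signal of weight at least one, or all its weights are below one and $a=1$. In both cases $D=0$.

Now suppose that one signal, of weight $R$, has inclusion probability $\alpha\in(0,1)$. By \eqref{eq_plane}, all weights in $A_0$ are below one and $a=1-\alpha\min(R,1)$. The law of the random set is forced: it is $A_0$, with this signal added with probability $\alpha$.

If $R\geq1$, then $a=1-\alpha$. With $w=R/a$, \eqref{eq_scalar} gives
\begin{align*}
D&=\alpha\eta(a+R)+(1-\alpha)\eta(a)-\alpha\eta(R)\\
&=\frac{a}{\ln2}\big(\alpha g(w)+\ln(1-\alpha)\big)\leq\kappa(a+\alpha R),
\end{align*}
which is \eqref{eq_gap}. If $R<1$, then $a+\alpha R=1$ and
\[
D=\alpha\eta\big(1+(1-\alpha)R\big)+(1-\alpha)\eta(1-\alpha R).
\]
This expression is convex in $R\in[0,1]$ and has zero derivative at $R=0$. It is thus at most its value at $R=1$, which is at most $\kappa$ by the previous case.
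\end{IEEEproof}

\subsection*{The worst-case gap}

We complete the proof of Theorem~\ref{th_water}. Applying Sec.~\ref{sec_quick} to a channel that attains $B$ gives $W\leq B$.

For the upper bound, insert the feasible point $t^\ast$ of \eqref{eq_tstar} into \eqref{eq_B}. Fix $\hx$ and let $\theta_x=q(x,\hx)/t^\ast_\hx$. If $\tau_\hx>0$, the identity $t^\ast_\hx=T_\hx(\tau_\hx)$ is exactly \eqref{eq_plane} with $\tau=\tau_\hx$. Proposition 3 then gives
\[
t^\ast_\hx\Gamma_\hx(\theta)\leq\sum_xp(x,\hx)\Big(\log^+\frac{\tau_\hx}{r(x,\hx)}+\kappa\Big).
\]
If $\tau_\hx=0$, then $\sum_x\theta_x=1$. A random singleton has zero cost, so the same inequality holds. Summing over $\hx$ proves $B\leq W+\kappa$.

For equality take $K=2$ and $\delta=0$, with diagonal weights $1$ and off-diagonal weights $u$. Let $\alpha=1-e/u$. Give the confusion matrix diagonal entries $c$ and off-diagonal entries $c\alpha u$, where $2c(1+\alpha u)=1$. Both water levels are $\tau_\hx=u/e$, so $W=-2c\log(1-\alpha)$. Theorem~\ref{th_exact}(c) gives $B=2c\alpha g(u)/\ln2$. By the equality case of \eqref{eq_scalar}, $B-W=2c\kappa(1+\alpha u)=\kappa$.

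\section{Proof of the complexity statements}\label{sec_complexity}

We prove the three parts of Theorem~\ref{th_complexity} in order. Related hardness results are known for mixability \cite{Haus} and for maximizing mutual information under local privacy \cite{LDP}.

\subsection{An approximation scheme}

We use geometric rounding of partial sums, the standard device for approximating subset sum \cite[Sec.~35.5]{CLRS}. Let $\beta=1+1/(2K\lceil1/\gamma\rceil)$, so that $\beta^K\leq e^{\gamma/2}\leq1+\gamma$.

Fix $\hx$, number the signals $1,\dots,K$, and write $r_k=r(k,\hx)$. For a set $A$, let $S_k=\sum_{i\leq k}r_i\one\{i\in A\}$. Telescoping gives
\begin{equation}
F_\hx(A)=\sum_{k\in A}h(S_{k-1},r_k). \label{eq_tel}
\end{equation}
The function $h(\cdot,r_k)$ is increasing and concave and vanishes at zero. Hence $h(cs,r_k)\leq c\,h(s,r_k)$ for $c\geq1$.

Form a grid from $0$ and the numbers $\beta^j\min_kr_k\leq\sum_kr_k$, $j\geq0$. Build a layered graph, starting from the node $(0,0)$. For $1\leq k\leq K$, each reachable node $(k-1,s)$ has two outgoing edges. A \emph{skip} edge of cost zero leads to $(k,s)$. A \emph{take} edge leads to $(k,s')$, where $s'$ is $s+r_k$ rounded down to the grid. Its cost is a rational number between $h(s,r_k)/\beta$ and $h(s,r_k)$. Since $h(s,r_k)\geq2\min_ir_i$ at positive grid points, polynomially many bits suffice. The graph has polynomial size.

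Paths from $(0,0)$ to layer $K$ correspond bijectively to sets $A$. By induction, the nodes $(k,s_k)$ on the path of $A$ satisfy $s_k\leq S_k\leq\beta^ks_k$. By \eqref{eq_tel}, the cost $\tilde F_\hx(A)$ of this path satisfies
\begin{equation}
\tilde F_\hx(A)\leq F_\hx(A)\leq\beta^K\tilde F_\hx(A). \label{eq_round}
\end{equation}

Now minimize the total cost of nonnegative flows from $(0,0)$ to layer $K$, one flow for each $\hx$. Require the take edges entering layer $k$ to carry total flow $q(k,\hx)$, and the flow values to sum to at most $b$. This is a linear program of polynomial size. Flows in an acyclic graph are nonnegative combinations of paths, so its value $L$ is the minimum of \eqref{eq_lp} with $\tilde F$ in place of $F$. Thus $L\leq B$. An optimal flow can be decomposed efficiently into at most as many paths as there are edges. By \eqref{eq_channel} and \eqref{eq_round}, these paths give a consistent pair with $H(X|Y)\leq(1+\gamma)L$.

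\subsection{Hardness for maximum likelihood decoders}

Given positive integers $a_1,\dots,a_n$ with even sum $2J$, it is NP-complete to decide whether a subset sums to $J$ \cite{Karp}. Put $a_0=1$ and $N=2J+1$. Use the signals $0,\dots,n$ with prior $a_x/N$. Let $0$ always be decoded as $0$, and let each $i\geq1$ be decoded as $0$ or $i$ with probability $1/2$ each. These data are feasible for ML decoding, and only the decode $0$ contributes to \eqref{eq_B}. By homogeneity,
\[
NB+\frac12\sum_{i=1}^n\eta(a_i)=\min\E\,\eta(S),\qquad S=1+\sum_{i\in A}a_i,
\]
where $A\subseteq\{1,\dots,n\}$ has all inclusion probabilities equal to $1/2$. In particular $\E S=J+1$.

If a subset sums to $J$, choose it or its complement with equal probability. By Jensen's inequality the minimum is then $\eta(J+1)$. Otherwise $|S-J-1|\geq1$ always. As $\eta''\geq1/N$ on $[1,N]$, the minimum is at least $\eta(J+1)+1/(2N)$. Computing $B$ within $\pm1/(8N^2)$ therefore distinguishes the two cases.

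\subsection{Hardness for general losses}

We use the following theorem of Petrank \cite{Petrank}; see also \cite[Theorem 1 and Remark 2]{GS}. There is a constant $s\in(0,1)$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring properly colors at most a fraction $s$ of the edges.

Take a graph with edge set $E$, and fix an order of the endpoints of each edge. Let $\Omega$ consist of the triples $(f,i,j)$, where $f\in E$ and $i\neq j$ are colors for its two endpoints. Let $\mathcal{C}$ be the cone of nonnegative vectors on $\Omega$ satisfying two families of homogeneous linear equations. First, all edges carry the same total mass. Second, for each vertex $v$ and color $i$, the mass that gives $v$ the color $i$ is the same on all edges at $v$.

A probability vector in $\mathcal{C}$ describes a uniformly random edge $f=vw$, followed by a color pair with law $\mu_f$. The marginals $\mu_v,\mu_w$ of $\mu_f$ depend only on the vertices. The entropy of the vector is $\log|E|+\bar H$, where $\bar H$ is the average of $H(\mu_f)$. If the vertices are colored independently according to their marginals, $f$ is properly colored with probability
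\[
\sum_{i\neq j}\mu_v(i)\mu_w(j)\geq\sum_{i\neq j}\mu_f(i,j)^2\geq2^{-H(\mu_f)}.
\]
For a graph of the second kind, averaging and Jensen's inequality give $s\geq2^{-\bar H}$. Every probability vector in $\mathcal{C}$ then has entropy at least $\log(|E|/s)$.

Choose a constant integer $k$ with $k\log(1/s)>2C+1$, and let $X=(X_1,\dots,X_k)$ be uniform on $\Omega^k$. Let $\mathcal{C}_k$ consist of the nonnegative arrays on $\Omega^k$ that give a vector in $\mathcal{C}$ whenever all coordinates but one are fixed. It is defined by polynomially many equations $\langle a,v\rangle=0$. Introduce a decision $d_0$ with loss zero, and for each equation two decisions with loss vectors $a$ and $-a$. Then $d_0$ is optimal exactly when the posterior lies in $\mathcal{C}_k$. Prescribe that the decision is always $d_0$. These data are realizable by a constant output, because the uniform distribution lies in $\mathcal{C}_k$.

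Under a posterior in $\mathcal{C}_k$, the law of $X_j$ given $X_1,\dots,X_{j-1}$ is a normalized sum of vectors in $\mathcal{C}$, and so lies in $\mathcal{C}$. For a graph of the second kind, the chain rule therefore gives $H(X|Y)\geq k\log|E|+k\log(1/s)$.

For a 3-colorable graph, fix a proper coloring. As in the zero-knowledge protocol of \cite{GMW}, we permute the colors at random. Let $Y$ consist of $k$ independent uniform permutations of the colors. Let $X_j$ be an independent uniform edge together with its two colors under the $j$th permutation. Then $X$ is uniform on $\Omega^k$, every posterior lies in $\mathcal{C}_k$, and $H(X|Y)=k\log|E|$. The two cases differ by more than $2C+1$ bits, which proves (c).

\section{Discussion}

The MAP assumption in \eqref{eq_hst} can be replaced by a bound on regret without losing tightness. The flat posteriors of \cite{HST} become posteriors proportional to the weights on a subset of signals. Equalizing the sizes of these subsets becomes the task of balancing their weights. A greedy rule does this optimally for separated weights. In general the task is NP-hard, but the water-filling formula \eqref{eq_W} loses at most $\kappa$ bits, whatever the number of signals or the spread of the weights. By Theorem~\ref{th_complexity}(c), no polynomial-time formula has a constant-gap guarantee for general losses unless $\mathrm{P}=\mathrm{NP}$.

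The regret level must come from knowledge beyond the confusion matrix, such as a lower bound on the minimal probability of error. Without it, \eqref{eq_excess} still shows how large the excess error would have to be to permit a given mutual information. The extremal channels generally contain ties between signals, as they do in \cite{HST}. Finally, $\kappa$ is the worst-case gap over all weights. We have not determined the worst-case gap for ML decoders alone.

\end{document}
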